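\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Add}{Add}
\DeclareMathOperator{\Half}{Half}
\DeclareMathOperator{\tr}{tr}

\title{Repairing Noisy and Incomplete Distances on Smooth Closed Manifolds at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manifold learning algorithms work from a matrix of pairwise distances. In practice the entries of this matrix are noisy and many are absent. Metric repair makes such a matrix satisfy the triangle inequality, but it does not say how close the result is to the truth. For geodesic distances among $n$ points on an unknown $d$-dimensional manifold, the best error bound that we know of is about $n^{-2/(d+5)}$.

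We show that on smooth closed manifolds the exponent does not depend on the dimension. Suppose that the points are well spread and that each distance is observed independently with probability $p$, with centered sub-exponential noise of constant size. We give an algorithm, polynomial time for fixed $d$, that with high probability returns a metric in which every entry has error $O(\sqrt{\log n/(np)})$. This rate is optimal in $n$ and $p$ throughout the range $np\ge\log n$. The same bound holds, up to a global scale, when the distances are seen through an unknown smooth link function with positive slope, a model that includes sparse random geometric graphs. We also locate the smoothness that this rate requires. For additive noise $d/2+2$ bounded derivatives are enough, and with fewer than $d/2$ the rate can fail.
\end{abstract}

\section{Introduction}

{\sc Isomap}~\cite{TSL}, {\sc Laplacian Eigenmaps}~\cite{BN} and their relatives read a matrix of distances, use its smallest entries to decide which points are neighbors, and assemble the neighborhoods into a low dimensional picture. The smallest entries are the ones that noise damages most. Gilbert and Sonthalia~\cite{GS} give a striking example. They add Gaussian noise to every distance in a swiss roll, and {\sc Isomap} collapses. They then repair the noisy matrix so that it is a metric, and a recognizable picture returns. They leave the analysis of corrupted and incomplete distance matrices for future work. They also explain why low rank matrix completion does not settle the matter: a non-Euclidean distance matrix may have full rank.

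How accurately can such a matrix be repaired? There is an obvious limit. Suppose that each point takes part in about $np$ noisy measurements. Someone who knows the manifold and all of the other points can still locate it only to within about $(np)^{-1/2}$, and the worst of $n$ points is off by a further factor of $\sqrt{\log n}$. We might expect that not knowing the manifold costs much more, since the sample leaves gaps of width $n^{-1/d}$. We show that on a smooth closed manifold it costs only a constant factor.

\subsection{Problem Set Up}

Fix integers $d\ge1$ and $s\ge2$ and a number $\Lambda\ge1$. There is an unknown manifold $M$ with geodesic distance $\rho$, and there are unknown points $x_1,\dots,x_n\in M$, $n\ge3$. We write $\rho_{ij}=\rho(x_i,x_j)$. We see only a symmetric matrix $A$ with zero diagonal, in which a missing entry is recorded as $0$. We make three assumptions.

\medskip\noindent\textbf{(M)} $M$ is a smooth, closed, connected Riemannian manifold of dimension $d$. Its diameter and the absolute values of its sectional curvatures are at most $\Lambda$, and its injectivity radius exceeds $1/\Lambda$. On the set $\{\rho\le1/\Lambda\}\subset M\times M$, the covariant derivatives of $\rho^2$ of order at most $s$ are bounded by $\Lambda$.

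\medskip\noindent\textbf{(X)} For $n^{-1/(d+1)}\le t\le1/\Lambda$, every ball of radius $t$ contains at least $nt^d/\Lambda$ of the points.

\medskip\noindent\textbf{(A)} The entries $A_{ij}$, $i<j$, are independent. For a known $p\in(0,1]$ and an unknown \emph{link} $F$,
\[
\E A_{ij}=pF(\rho_{ij}),\qquad \E|A_{ij}|^k\le p\,k!\,\Lambda^k\quad(k\ge2).
\]
On $[0,\diam M]$, the link and its first $s$ derivatives are bounded by $\Lambda$, and $F(t)-F(0)\ge t/\Lambda$.

\medskip
Every smooth closed connected manifold satisfies (M), for any $s$, once $\Lambda$ is large enough. For $s=2$ the condition on $\rho^2$ follows from the other bounds by Jacobi field comparison, after increasing $\Lambda$. Independent samples from a density that is bounded below satisfy (X) with high probability, again for large $\Lambda$. Assumption (A) covers the following scenarios.
\begin{enumerate}
\item Each entry is present with probability $p$ and then equals $\rho_{ij}$ plus centered sub-exponential noise. Here $F(t)=t$.
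\item We add Gaussian noise $\xi$ and replace negative entries by zero, as in~\cite{GS}. Here $F(t)=\E\max(t+\xi,0)$.
\item The noise is additive and i.i.d.\ with an arbitrary law. We apply $\arctan$ to the entries, so $F(t)=\E\arctan(t+\xi)$.
\item We see a random graph in which $ij$ is an edge with probability $p\,k(\rho_{ij})$, where $k$ is smooth and $k(0)-k(t)\ge t/\Lambda$. We take $A$ to be minus the adjacency matrix.
\end{enumerate}
When $F$ is unknown, the distances are determined only up to scale. Throughout, we set
\[
\eps=\sqrt{\frac{\log n}{np}}.
\]

\subsection{Previous work}

\noindent\textbf{Metric repair.} Gilbert and Jain~\cite{GJ} and Fan, Raichel and Van Buskirk~\cite{FRV} ask for the fewest changes that turn a matrix into a metric. See~\cite{CFLM} for approximation algorithms. This objective suits a few gross errors. In our setting every entry is wrong, and we measure the distance to the true matrix instead.

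\medskip\noindent\textbf{Noisy geodesic distances.} Fefferman, Ivanov, Lassas and Narayanan~\cite{FILN} reconstruct a closed Riemannian manifold from noisy and partly missing distances. Fefferman, Marty and Ren~\cite{FMR} allow more general noise and obtain an error of about $n^{-1/(2d+2)}$. Huang, Jiradilok and Mossel treat random geometric graphs with average degree down to about $\sqrt n$~\cite{HJM1}. In~\cite{HJM2} they reach error $n^{-2/(d+5)}$, up to logarithms, which is below the sample spacing $n^{-1/d}$ when $d>5$. These methods average over a set of points that stands in for one location. The set must shrink as the accuracy improves, and so every exponent decays like $1/d$.

These papers are more general than ours in some respects. Several need less smoothness of the link, \cite{FILN,FMR} let the chance of a missing entry depend on the points, and the algorithm of~\cite{HJM1} is much faster.

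\medskip\noindent\textbf{Known geometries.} The rate $\sqrt{\log n/n}$ is known when the latent space is a circle~\cite{GIV}. Spectral methods are well understood on spheres~\cite{AD} and, through classical scaling, in Euclidean space~\cite{VA}. These results use the known shape of the space.

\subsection{Our approach and contributions}

Our starting point is that the average distance to a large, \emph{fixed} group of landmarks is a smooth function on the manifold. The group does not have to stand in for a point, so it does not have to shrink. Any $d$ groups in independent directions give a smooth chart, and we can read off the coordinates of every sample point to within $O(\eps)$. In these charts we estimate distances between \emph{virtual points} that fill the gaps in the sample. We use regression only where $\rho$ is smooth, and we obtain the remaining distances by metric repair.

Under (M), (X) and (A), with constants that depend on $d$, $s$ and $\Lambda$, we prove the following.
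\begin{itemize}
\item \emph{The optimal rate.} If $s\ge d$, we recover every $\rho_{ij}/\diam M$ to within $O(\eps)$, without knowing the link (Theorem~\ref{thm:main}). No estimator does better, even on a known flat torus (Theorem~\ref{thm:lower}). An average degree of $C\log n$ already gives a small constant error.
\item \emph{The manifold itself.} The virtual points form a metric space within Gromov--Hausdorff distance $O(\eps)$ of the rescaled manifold, even when $\eps$ is far below the sample spacing.
\item \emph{Bounded curvature only.} For $s=2$, $d\ge2$ and $p=1$, the error is $n^{-2/(d+2)}$ up to logarithms.
\item \emph{The critical smoothness.} If $F(t)=t$, then $s\ge d/2+2$ is enough for the rate $\eps$ (Theorem~\ref{thm:eikonal}). If $s<d/2$ and $p=1$, there are instances on which no estimator attains it (Theorem~\ref{thm:tube}).
\end{itemize}

\begin{rem}
Several ingredients have a history. Averaging over groups of landmarks is used in~\cite{FILN,FMR,HJM1}, and removing an unknown link by taking midpoints is close to the method of~\cite{FMR}. Averaged distance functions appear as coordinates in Alexandrov geometry~\cite{OS}. Recovering a metric tensor from the differentials of distance functions is standard in inverse problems~\cite{KKL}. Local polynomials and meshes are used to interpolate embedded manifolds in~\cite{AL,AC}. Our first stage is the usual spectral estimate of a graphon~\cite{Xu}.
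\end{rem}

Section~\ref{sec:background} collects the tools that we need. Section~\ref{sec:main} gives the algorithm and the two upper bounds, and Section~\ref{sec:lower} gives the lower bounds.

\section{Background}\label{sec:background}

The letters $c,C$ and the notation $O(\cdot)$ refer to positive constants that depend only on $d$, $s$ and $\Lambda$. We write $\avg$ for an average over a finite set, and $K_{ij}=F(\rho_{ij})$.

\subsection{Manifolds and Geodesic distances}

We use the following standard consequences of (M); see~\cite{Pet} for the comparison estimates.
\begin{itemize}
\item $M$ has a $\theta$-net with $O(\theta^{-d})$ points, for $0<\theta\le1$.
\item Geodesics extend indefinitely, and those of length at most $1/\Lambda$ are shortest paths.
\item In normal coordinates on a ball of small radius $t$, distances are Euclidean up to a factor $1+O(t^2)$, and the coordinate frame is radially parallel up to $O(t^2)$.
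\item Where $0<\rho(x,y)\le1/\Lambda$, the function $\rho(\cdot,y)$ has a unit gradient and a Hessian of size $O(1/\rho)$. Where $\rho$ is also bounded below by a constant, the covariant derivatives of $\rho$ of order at most $s$ are bounded.
\end{itemize}

\subsection{Concentration}

The next lemma is Bernstein's inequality~\cite[Thm.~2.10]{BLM} and its matrix version~\cite[Thm.~6.2]{Tropp}, applied to the moment bounds in (A).

\begin{lemma}\label{lem:bern}
Let $\eps\le1$. For each $k$, each of the following holds with probability at least $1-n^{-k}$, where $C$ also depends on $k$.
\begin{enumerate}
\item For fixed weights $w_e$ on the pairs $e=\{i,j\}$, the sum $\sum_e w_e(A_e/p-K_e)$ is at most
\[
C\Big(\|w\|_2\sqrt{\tfrac{\log n}{p}}+\|w\|_\infty\tfrac{\log n}{p}\Big)
\]
in absolute value.
\item A fixed principal submatrix of $A/p-K$ has operator norm at most $C\eps n$.
\end{enumerate}
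\end{lemma}

In particular, an average of $cn$ or more entries of $A/p$ is within $O(\eps)$ of its mean.

\subsection{Metric Repair}

There are two basic ways to enforce the triangle inequality~\cite{GJ}. We can raise an entry to a difference of two others, which is the update in the increase only algorithm. We can also lower an entry to the length of a shortest path. Both are stable.

\begin{lemma}\label{lem:repair}
\begin{enumerate}
\item If a symmetric matrix $D$ with zero diagonal is entrywise within $\theta$ of a pseudometric, then $D'_{ij}=\max_l|D_{il}-D_{jl}|$ is a pseudometric within $2\theta$ of it.
\item Let $(x_z)_{z\in Z}$ be $\theta$-dense in a geodesic space of diameter $\Delta$, and let $t\ge4\theta$. Suppose that we know the distances to within $\theta$ on a set of pairs that includes every pair at distance at most $t$. Add $2\theta$ to each estimate and take shortest paths. The result is a metric on $Z$ with error at most $5\theta(2\Delta/t+1)$.
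\end{enumerate}
\end{lemma}

\begin{proof}
In (1), $D'$ is the $\ell_\infty$ distance between rows. The triangle inequality gives the upper bound, and $l=j$ gives the lower bound. In (2), every edge is longer than the true distance, so every path is too. For the other direction, cut a geodesic into at most $2\Delta/t+1$ pieces of length at most $t/2$, and move the cut points into $Z$. Each piece becomes an edge and grows by at most $5\theta$.
\end{proof}

\section{Metric repair on noisy manifolds}\label{sec:main}

Algorithm~\ref{alg:main} outlines the method. It is given $d$, $s$, $\Lambda$ and $p$. Its target accuracy is
\begin{equation}\label{eq:delta}
\delta=\eps+\big(\eps^2/n\big)^{s/(2s+2d)}.
\end{equation}
Note that $\delta\le2\eps$ if $np\le n^{s/d}\log n$, which always holds when $s\ge d$.

\begin{algorithm}
\caption{{\sc MR-Noisy}}\label{alg:main}
\begin{algorithmic}[1]
\Require The matrix $A$
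\State Estimate all entries to a small constant accuracy.
\State Build charts from averages over groups of landmarks.
\State Put a grid of virtual points in each chart.
\State Regress $A$ on the coordinates, for mid-range pairs.
\State Remove the link by adding and halving distances.
\State Find short distances by the increase only update.
\State Find long distances by shortest paths.
\State Move each sample point to its nearest virtual point.
\end{algorithmic}
\end{algorithm}

Let us see why the last steps are needed. The function $\rho$ is singular on the diagonal and on the cut locus, so we cannot smooth it everywhere. It is smooth on \emph{mid-range} pairs, which are neither very close nor very far. A short distance is a difference of two mid-range distances, and a long distance is a sum of a bounded number of short ones. To use these identities we need points on the right geodesics. The sample is too sparse to supply them, and the virtual points take its place.

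\subsection{Splitting the data}

We may assume that $\delta$ is smaller than any given constant, since otherwise there is nothing to prove. Then $n$ is large. We multiply all distances by $F'(0)\in[1/\Lambda,\Lambda]$ and adjust $\Lambda$, so that $F'(0)=1$.

Assign each index at random to one of seven groups. Apply Chernoff's bound to the balls of dyadic radii around a net. With probability $1-n^{-\omega(1)}$,
\begin{equation}\label{eq:dense}
\text{each group has at least $cnt^d$ points in every $B(x,t)$}
\end{equation}
for $Cn^{-1/(d+1)}\le t\le c$. Let $T$ be the union of two groups, and call the others $V_0,\dots,V_4$. We shall estimate the distances within $T$. The $21$ choices of $T$ then cover all pairs.

The method reads the data in three stages:
\begin{enumerate}
\item the pairs that meet $V_0$;
\item the pairs in $V_1\times(V_2\cup V_4\cup T)$;
\item the pairs in $V_2\times V_2$ for Theorem~\ref{thm:main}, or those in $V_3\times(V_2\cup V_4)$ for Theorem~\ref{thm:eikonal}.
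\end{enumerate}
These sets are disjoint, so in each stage we may condition on the earlier ones. We use Lemma~\ref{lem:bern} at most $n^{O(d)}$ times. We choose $k$ so that all of its conclusions hold together with probability at least $1-n^{-2}$, and we argue on this event. If a step cannot be carried out, the algorithm returns an arbitrary metric.

\subsection{Charts and virtual points}

\begin{lemma}\label{lem:coarse}
For every constant $\eta>0$, if $\eps$ is small enough, then from the first stage we can compute numbers $\tilde K_{ij}$ with $|\tilde K_{ij}-K_{ij}|\le\eta$ for all $i,j\notin V_0$, including $i=j$.
\end{lemma}

\begin{proof}
We choose small constants $u,\tau,\kappa,\beta$ in this order. Let $P$ and $P+E$ be the submatrices of $K$ and $A/p$ on $V_0$. Rounding the points to a $\theta$-net gives a matrix $Q$ of rank at most $m=O(\theta^{-d})$ with $\|P-Q\|_F\le C\theta n$. Let $\hat P$ be a best rank $m$ approximation of $P+E$. Expanding $\|P+E-\hat P\|_F^2\le\|P+E-Q\|_F^2$ gives
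\[
\|P-\hat P\|_F^2-\|P-Q\|_F^2\le2\sqrt{2m}\,\|E\|_{\rm op}\|\hat P-Q\|_F .
\]
Hence $\|P-\hat P\|_F\le\|P-Q\|_F+2\sqrt{2m}\|E\|_{\rm op}$. This is at most $\beta n$ if $\theta$ and then $\eps$ are small.

The rows of $P$ satisfy $\|P_i-P_j\|\le\Lambda\rho_{ij}\sqrt n$. If $\rho_{ij}\ge u$, then $K_{jl}-K_{il}\ge u/(2\Lambda)$ whenever $\rho_{il}\le u/(8\Lambda^2)$. By~\eqref{eq:dense}, we can therefore choose $\tau\le u$ so that
\begin{equation}\label{eq:rows}
\rho_{ij}\ge u\quad\Longrightarrow\quad\|P_i-P_j\|>3\tau\sqrt n .
\end{equation}
Choose $\kappa$ so that every ball of radius $\tau/(4\Lambda)$ has at least $2\kappa n$ points of $V_0$. Call $i$ \emph{good} if $\|\hat P_i-P_i\|\le\tau\sqrt n/4$. Choose $\beta$ so that at most $u\kappa n$ indices are not good.

Form the sets $N_j=\{l\in V_0:\|\hat P_l-\hat P_j\|\le\tau\sqrt n\}$, and keep those of size at least $\kappa n$. By~\eqref{eq:rows}, the good members of a kept set $N$ are within $u$ of one another. Let $y_N$ be the position of one of them. Every $x\in M$ is within $2u$ of some $y_N$. Indeed, if $j$ is a good point of $B(x,\tau/(4\Lambda))$, then $N_j$ contains all good points of this ball.

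For $i\notin V_0$ put $a(i,N)=\avg_{l\in N}A_{il}/p$. At most a fraction $u$ of $N$ is not good, so for small $\eps$,
\[
a(i,N)=F(\rho(x_i,y_N))+O(u).
\]
Let $N(j)$ minimize $a(j,\cdot)$. Then $F(\rho(x_j,y_{N(j)}))\le F(0)+O(u)$, so $\rho(x_j,y_{N(j)})=O(u)$. Thus $\tilde K_{ij}=a(i,N(j))$ has error $O(u)$, which is at most $\eta$ for small $u$.
\end{proof}

Let $r>0$ be a small constant and put $b=r^{3/2}$. Apply Lemma~\ref{lem:coarse} with $\eta=r^2$, and let $R$ be the symmetrization of $(\tilde K_{ij}-\tilde K_{ii})$. We have $F(t)-F(0)=t+O(t^2)$ and $F(t)-F(0)\ge t/\Lambda$. Hence
\begin{equation}\label{eq:R}
|R_{ij}-\rho_{ij}|\le C_0r^2\quad\text{if }\min(R_{ij},\rho_{ij})\le10r .
\end{equation}
The constants in terms of the form $O(r^\alpha)$ and $O(b)$ do not depend on $r$, and neither does $C_0$. We take $r$ small enough for these terms to be negligible where needed; in particular $C_0r^2\ll b\ll r$. All other constants may depend on $r$.

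\begin{lemma}\label{lem:chart}
For each $o\in V_2$ we can compute from $R$ sets $L_1,\dots,L_d\subset V_1$ of size at least $cn$ such that the map $\psi_o$ with components
\[
\psi_o^a(x)=\avg_{l\in L_a}F(\rho(x,x_l))
\]
is a chart on $B_o=B(x_o,100b)$ with the following properties.
\begin{enumerate}
\item It changes distances by a factor in $[0.9,1.1]$. For $t\le100b$, the image of $B(x_o,t)$ contains the Euclidean ball of radius $0.9t$ around $\psi_o(x_o)$.
\item In this chart, or in a product of two such charts, the partial derivatives of a function of order at most $s$ are bounded by a constant times its covariant derivatives of order at most $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use normal coordinates at $x_o$. Search for $l_1,\dots,l_d\in V_1$ with
\[
|R_{ol_a}-r|\le C_1r^2,\quad |R_{l_al_{a'}}-\sqrt2\,r|\le C_1r^2\quad(a\ne a').
\]
For a suitable $C_1$ independent of $r$, points within $r^2$ of an orthogonal frame of length $r$ pass this test. They exist by~\eqref{eq:dense}. Conversely, if $l_1,\dots,l_d$ pass, then the vectors $x_{l_a}/r$ have Gram matrix $I+O(r)$. So there is an orthonormal frame with $x_{l_a}=re_a+O(r^2)$.

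Let $L_a=\{l\in V_1:R_{l_al}\le b\}$. This set contains all points of $V_1$ within $b/2$ of $x_{l_a}$, and each member has $x_l=re_a+O(b)$. The differential of $\rho(\cdot,x_l)$ at $x_o$ is $-x_l/|x_l|$, and its Hessian on $B_o$ is $O(r^{-1})$. Therefore
\begin{equation}\label{eq:grad}
d\rho(\cdot,x_l)=-e_a+O(\sqrt r)\quad\text{on }B_o .
\end{equation}
Since $F'=1+O(r)$ at these distances, the derivative of $\psi_o$ is $-I+O(\sqrt r)$ on the convex set $B_o$. This gives (1), by the inverse function theorem.

Each $\psi_o^a$ is an average of functions whose covariant derivatives are bounded up to order $s$. The coordinate vector fields are the frame dual to $d\psi_o^1,\dots,d\psi_o^d$, so their covariant derivatives are bounded up to order $s-1$. Applying at most $s$ of these fields to a function gives (2).
\end{proof}

For $i\in V_2\cup V_4\cup T$ with $R_{oi}\le8b$, put $\hat\psi_o^a(i)=\avg_{l\in L_a}A_{il}/p$. By Lemma~\ref{lem:bern},
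\begin{equation}\label{eq:coord}
|\hat\psi_o(i)-\psi_o(x_i)|\le C\eps .
\end{equation}
The set of \emph{virtual points} is
\[
Z=\{(o,v):o\in V_2,\ v\in\delta\mathbb Z^d,\ |v-\hat\psi_o(o)|\le2b\}.
\]
The virtual point $z=(o,v)$ stands for $x_z=\psi_o^{-1}(v)\in B(x_o,3b)$. We write $\rho(z,z')$ for $\rho(x_z,x_{z'})$. There are $O(n^{1+d/2})$ virtual points.

Every point of $M$ is within $r^2$ of some $x_o$, so the points $x_z$ are $C\delta$-dense in $M$. For $i\in T$, choose $o$ to minimize $R_{oi}$ and round $\hat\psi_o(i)$ to the grid. This gives $z(i)\in Z$ with
\begin{equation}\label{eq:locate}
\rho(x_i,x_{z(i)})\le C\delta .
\end{equation}

We evaluate functions at virtual points with local polynomial weights.

\begin{lemma}\label{lem:weights}
Let $h$ be small, with $h\ge n^{-1/(d+2)}$ and $h^2\ge\eps$. Let $z=(o,v)\in Z$, and let $W$ be $V_2$ or $V_4$. We can compute weights $w$ and $w^1,\dots,w^d$, supported on indices $i\in W$ with $R_{oi}\le8b$ and $|\hat\psi_o(i)-v|\le Ch$, such that
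\[
\sum_iw_iq(\hat\psi_o(i))=q(v),\quad\sum_iw_i^aq(\hat\psi_o(i))=\partial_aq(v)
\]
for all polynomials $q$ of degree less than $s$. The vectors $w$ and $hw^a$ have $\ell_1$ norm at most $C$ and $\ell_\infty$ norm at most $C/(nh^d)$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a small constant. For $\alpha\in\{0,\dots,s-1\}^d$, let $J_\alpha$ be the set of $i\in W$ with $R_{oi}\le8b$ and $|\hat\psi_o(i)-v-h\alpha|\le\gamma h$. By~\eqref{eq:coord}, it contains every point of $W$ within $\gamma h/2$ of $\psi_o^{-1}(v+h\alpha)$. So $|J_\alpha|\ge cnh^d$.

Consider the polynomials of degree less than $s$ in each variable, with the Lagrange basis for the nodes $v+h\alpha$. In this basis the functionals $q\mapsto\avg_{i\in J_\alpha}q(\hat\psi_o(i))$ form the matrix $I+O(\gamma)$. For small $\gamma$ it has a bounded inverse. Hence $q(v)$ and $h\partial_aq(v)$ are combinations of these averages with bounded coefficients.
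\end{proof}

\subsection{The optimal rate with an unknown link}

Call $z=(o,v)$ and $z'=(o',v')$ a \emph{mid-range} pair if $r/2\le R_{oo'}\le7r$. Every pair with $0.6r\le\rho(z,z')\le6r$ is mid-range. For a mid-range pair, all distances between $B_o$ and $B_{o'}$ lie in $[r/3,8r]$.

\begin{lemma}\label{lem:mid}
For all mid-range pairs we can compute $\hat K(z,z')=F(\rho(z,z'))+O(\delta)$.
\end{lemma}

\begin{proof}
Take $h=\delta^{1/s}$. Then $h^2\ge\eps$, and $h\ge n^{-1/(s+d)}$ by~\eqref{eq:delta}. Let $w$ and $w'$ be the weights of Lemma~\ref{lem:weights} on $V_2$ for $z$ and $z'$. Their supports are disjoint. Put
\[
\hat K(z,z')=\sum_{i,j}w_iw'_jA_{ij}/p .
\]
The function $H(u,u')=F(\rho(\psi_o^{-1}u,\psi_{o'}^{-1}u'))$ has bounded derivatives up to order $s$. By~\eqref{eq:coord} and Taylor's theorem, the conditional mean of $\hat K(z,z')$ is
\begin{align*}
&\sum_{i,j}w_iw'_jH(\hat\psi_o(i),\hat\psi_{o'}(j))+O(\eps)\\
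&\qquad=H(v,v')+O(h^s+\eps).
\end{align*}
The squared $\ell_2$ norm and the $\ell_\infty$ norm of $(w_iw'_j)$ are both $O((nh^d)^{-2})$. Also
\[
\frac{\log n}{pn^2h^{2d}}=\frac{\eps^2}{n\,\delta^{2d/s}}\le\delta^2
\]
by~\eqref{eq:delta}. So Lemma~\ref{lem:bern} bounds the deviation by $O(\delta)$.
\end{proof}

Next we remove the link. Virtual points lie near every geodesic, so we can add and halve distances without knowing their values.

\begin{lemma}\label{lem:link}
There is a number $t_0\in[0.9r,1.1r]$ for which we can compute estimates
\[
\hat\rho(z,z')=\rho(z,z')/t_0+O(\delta)
\]
on a set of pairs that includes all pairs with $1.1t_0\le\rho(z,z')\le1.9t_0$. If $F$ is known, then so is $t_0$.
\end{lemma}

\begin{proof}
On $[0,10r]$ we have $1/2\le F'\le2$. Call $F^{-1}(y)$ the \emph{length} of a value $y$ in the image of this interval. Let $(z,z',z'')$ range over the triples whose three pairs are mid-range, and define
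\begin{align*}
\Add(y,y')&=\max\{\hat K(z,z''):\\
&\qquad\quad\hat K(z,z')\le y,\ \hat K(z',z'')\le y'\},\\
\Half(y)&=\min\{\max(\hat K(z,z'),\hat K(z',z'')):\\
&\qquad\quad\hat K(z,z'')\ge y\}.
\end{align*}

Suppose that $y,y'$ have lengths $t,t'\in[0.7r,2.5r]$. Then $\Add(y,y')$ has length $t+t'+O(\delta)$. The upper bound is the triangle inequality. For the lower bound, take three points along a geodesic with gaps $t-C\delta$ and $t'-C\delta$, and move them to virtual points.

In the same way, if $y$ has length $t\in[1.4r,5.5r]$, then $\Half(y)$ has length $t/2+O(\delta)$. Here the triangle inequality gives the lower bound. The ends and the midpoint of a geodesic of length $t+C\delta$ give the upper bound.

Fix $i\notin V_0$, let $y_0=\tilde K_{ii}+r$, and let $t_0=r+O(r^2)$ be its length. Put $y_1=\Add(y_0,y_0)$. To each binary string $\sigma$ we attach a value $Y(\sigma)$ and a number $q(\sigma)$. The empty string has $Y=y_0$ and $q=0$. For a digit $e\in\{0,1\}$,
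\[
Y(e\sigma)=\Half(\Add(y_e,Y(\sigma))),\quad q(e\sigma)=\frac{e+q(\sigma)}2 .
\]
We claim that $Y(\sigma)$ has length $(1+q(\sigma))t_0+O(\delta)$, uniformly in $\sigma$. Each step halves the previous error and adds $O(\delta)$, so this follows by induction. The induction also keeps all lengths in the ranges above.

Use the strings with $\lceil\log_2(1/\delta)\rceil$ digits. Their numbers $q$ are $\delta$-dense in $[0,1]$. For a mid-range pair with $y_0\le\hat K(z,z')\le y_1$, find the nearest value $Y(\sigma)$ and put $\hat\rho(z,z')=1+q(\sigma)$. Since $F$ is bi-Lipschitz on $[0,10r]$, the error is $O(\delta)$.
\end{proof}

\begin{thm}\label{thm:main}
Assume (M), (X) and (A), and let $\delta$ be as in~\eqref{eq:delta}. Using $n^{O(d)}$ arithmetic operations, {\sc MR-Noisy} returns a metric $\hat D$ on $\{1,\dots,n\}$ such that, with probability at least $1-1/n$,
\[
\max_{i,j}\Big|\hat D_{ij}-\frac{\rho_{ij}}{\diam M}\Big|\le C\delta .
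\]
It also returns a finite metric space within Gromov--Hausdorff distance $C\delta$ of $(M,\rho/\diam M)$. If $F$ is known, the same holds without dividing by $\diam M$. If $s\ge d$, then $\delta\le2\sqrt{\log n/(np)}$.
\end{thm}

\begin{proof}
Call $z=(o,v)$ and $z'=(o',v')$ a \emph{short} pair if $R_{oo'}\le r/3$. A short pair has $\rho(z,z')\le0.4r$, and every pair with $\rho(z,z')\le t_0/5$ is short. For a short pair, apply the increase only update
\[
\ell(z,z')=\max_{z''}|\hat\rho(z,z'')-\hat\rho(z',z'')|,
\]
where $z''$ ranges over the virtual points for which Lemma~\ref{lem:link} provides both terms.

The triangle inequality gives $\ell(z,z')\le\rho(z,z')/t_0+O(\delta)$. For the reverse inequality, extend the geodesic from $x_z$ to $x_{z'}$ by a further $1.2t_0$. The extended geodesic is still a shortest path. Let $z''$ be a virtual point within $C\delta$ of its end. The distances from $z''$ to $z$ and $z'$ lie in $[1.1t_0,1.9t_0]$, and they differ by $\rho(z,z')+O(\delta)$. Hence $\ell(z,z')=\rho(z,z')/t_0+O(\delta)$.

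Now apply Lemma~\ref{lem:repair}(2) to $(M,\rho/t_0)$ with $t=1/5$. We obtain a metric on $Z$ within $O(\delta)$ of $\rho/t_0$. Divide it by its diameter, or multiply it by $t_0$ if $F$ is known. Since the virtual points are $C\delta$-dense, this proves the Gromov--Hausdorff bound.

By~\eqref{eq:locate}, the distance between $z(i)$ and $z(j)$ is the required estimate for $i,j\in T$. Collect these estimates over the choices of $T$, apply Lemma~\ref{lem:repair}(1), and add $\delta$ to the off-diagonal entries. Each step searches over a bounded power of $|Z|$ or over $d$-tuples of indices, or is a standard matrix computation. This gives the running time.
\end{proof}

The parameters enter the bound as follows.
\begin{itemize}
\item \emph{The degree $np$.} The first term of $\delta$ is the cost of locating the points. It dominates whenever $np\le n^{s/d}\log n$. So for sparse enough data the bound is optimal even when $s=2$.
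\item \emph{The smoothness $s$.} The second term is the cost of estimating a function of $2d$ variables from $n^2p$ samples.
\item \emph{The dimension $d$.} For $s\ge d$ it affects the constant and the running time, but not the rate.
\end{itemize}

\subsection{Halving the smoothness}

A distance function is far from an arbitrary function of $2d$ variables. It is determined by the metric tensor, which depends on only $d$ variables. We now estimate this tensor directly, from the identity $|\nabla\rho|=1$.

\begin{thm}\label{thm:eikonal}
Assume (M), (X) and (A), with $F(t)=t$ and $s\ge d/2+2$. Using $n^{O(d)}$ arithmetic operations we can compute a metric $\hat D$ such that, with probability at least $1-1/n$,
\[
\max_{i,j}|\hat D_{ij}-\rho_{ij}|\le C\sqrt{\frac{\log n}{np}} .
\]
We can also compute a finite metric space within this Gromov--Hausdorff distance of $M$.
\end{thm}

\begin{proof}
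Build the charts and the virtual points as before, with $\eps$ in place of $\delta$. Put $h=\eps^{1/(s-1)}$. Since $s\ge3$ and $d+2\le2(s-1)$,
\begin{equation}\label{eq:h}
\eps\le h^2,\qquad nh^{d+2}\ge n\eps^2=\frac{\log n}{p}.
\end{equation}
So Lemma~\ref{lem:weights} applies.

\textbf{Step 1: a second chart.} Fix $o\in V_2$, and let $e_a$ and $l_a$ be as in the proof of Lemma~\ref{lem:chart}. Let $U$ consist of the vectors $e_a$ and $(e_a+e_{a'})/\sqrt2$ for $a<a'$. For each $u\in U$, find a point of $V_3$ whose $R$-distances to $o,l_1,\dots,l_d$ are within $O(r^2)$ of the Euclidean distances from $ru$ to $0,re_1,\dots,re_d$. Such a point exists by~\eqref{eq:dense}, and by the law of cosines any such point has position $ru+O(r^2)$. Let $L'_u$ be the set of indices in $V_3$ within $R$-distance $b$ of it.

The functions $\varphi^a=\avg_{l\in L'_{e_a}}\rho(\cdot,x_l)$ form a chart $\varphi$ on $B_o$ with the properties in Lemma~\ref{lem:chart}. At $x\in B_o$, let $G$ be the inverse metric tensor and let $\xi_l$ be the differential of $\rho(\cdot,x_l)$, both in the coordinates $\varphi$. As in~\eqref{eq:grad}, we have $\xi_l=u+O(\sqrt r)$ for $l\in L'_u$. Put
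\[
S_u=\avg_{l\in L'_u}\xi_l\xi_l^T=uu^T+O(\sqrt r).
\]
Every distance function has a unit gradient, so
\begin{equation}\label{eq:eik}
\tr(GS_u)=1\qquad(u\in U).
\end{equation}
The matrices $uu^T$ are a basis of the symmetric matrices. For small $r$, then, \eqref{eq:eik} is a linear system for $G$ with a bounded inverse.

\textbf{Step 2: derivatives.} Let $z=(o',v)$ be a virtual point with $R_{oo'}\le40b$, so that $x_z\in B(x_o,44b)$. Take its weights $w^a$ on $V_2$, and put $\Delta_i=\psi_{o'}(x_i)-\hat\psi_{o'}(i)$. Let $f$ have bounded derivatives up to order $s$ near $x_z$, and view it in the chart $\psi_{o'}$. On the support of the weights,
\[
f(x_i)=f(\hat\psi_{o'}(i))+\nabla f(v)\cdot\Delta_i+O(h\eps).
\]
Summing against $w^a$, and using $h^{s-1}=\eps$, gives
\begin{equation}\label{eq:X}
\sum_iw_i^af(x_i)=X_af+O(\eps),
\end{equation}
where $X_a=\partial_a+\sum_iw^a_i\Delta_i$ is a tangent vector at $x_z$.

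The errors in the coordinates tilt $X_a$ away from $\partial_a$ by $O(\eps/h)$. This is small, but it is larger than the accuracy that we want. However, the tilt is the same for every $f$, so we can measure it in the second chart. Let $J$ be the matrix with entries $J_{aa'}=X_a\varphi^{a'}$. Both $J$ and $J^{-1}$ are bounded.

For each $l\in\bigcup_uL'_u$, let $\zeta_l\in\R^d$ have the entries $\sum_iw^a_iA_{il}/p$. By~\eqref{eq:X},
\[
\zeta_l=J\xi_l+O(\eps)+\nu_l ,
\]
where $\nu_l$ is the centered noise from the third stage. By~\eqref{eq:h}, both $\|w^a\|_2^2$ and $\|w^a\|_\infty$ are $O(p/\log n)$. Lemma~\ref{lem:bern} now gives $|\nu_l|\le C$. For any bounded coefficients $c_l$ that are independent of the $\nu_l$, it also gives
\begin{equation}\label{eq:nu}
\Big|\avg_{l\in L'_u}c_l\nu_l\Big|\le Cn^{-1/2}\le C\eps .
\end{equation}
The average of $\xi_l$ over $L'_{e_a}$ is the $a$th coordinate vector. So the averages of $\zeta_l$ over these sets are the columns of a matrix $\hat J=J+O(\eps)$.

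\textbf{Step 3: the metric tensor.} Repeat Step 2 with the weights on $V_4$. This gives $\zeta'_l$, $\nu'_l$, $J'$ and $\hat J'$, and the $\nu'_l$ are independent of the $\zeta_l$. Apply~\eqref{eq:nu} first to $\nu'_l$, with the entries of the bounded vectors $\zeta_l$ as coefficients, and then to $\nu_l$. We get
\[
\avg_{l\in L'_u}\zeta_l\zeta_l'^{\,T}=JS_uJ'^{\,T}+O(\eps).
\]
Multiply by $\hat J^{-1}$ on the left and by $(\hat J'^{\,T})^{-1}$ on the right, and symmetrize. This gives each $S_u$ to within $O(\eps)$. Solving~\eqref{eq:eik} gives $G$ at $x_z$ to within $O(\eps)$.

We also need the position of $x_z$ in the second chart. Put
\[
\hat\varphi^a(z)=\sum_iw_i\avg_{l\in L'_{e_a}}A_{il}/p .
\]
Its bias is $O(h^s+\eps)$, as in Lemma~\ref{l:dummy}, and its deviation is $O(\eps)$ by Lemma~\ref{lem:bern}. So $\hat\varphi(z)=\varphi(x_z)+O(\eps)$.

The points $x_z$ considered here are $C\eps$-dense in $B(x_o,30b)$, and $G$ is Lipschitz and uniformly positive definite. By using the nearest $\hat\varphi(z)$, we therefore know the metric tensor to within $O(\eps)$ everywhere on $\varphi(B(x_o,30b))$.

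\textbf{Step 4: distances.} Let $z=(o,v)$ and $z'=(o',v')$ satisfy $R_{oo'}\le8b$. This includes all pairs with $\rho(z,z')\le b$, and it implies $\rho(z,z')\le15b$. Let $\Omega$ be the ball of radius $20b$ around $\hat\varphi(z)$. It lies in $\varphi(B(x_o,30b))$, and it contains the image of the geodesic from $x_z$ to $x_{z'}$ with room to spare.

Join two points of $\eps^2\mathbb Z^d\cap\Omega$ when they are within $\eps$ of each other. Measure each edge with the estimated tensor at one of its ends. The result is the true length of the segment up to a factor $1+O(\eps)$. Cut the geodesic into $O(1/\eps)$ arcs of coordinate length at most $\eps/2$. Replacing an arc by an edge between the nearest lattice points adds $O(\eps^2)$ to its length. Hence the shortest path between the lattice points nearest to $\hat\varphi(z)$ and $\hat\varphi(z')$ has length $\rho(z,z')+O(\eps)$.

Apply Lemma~\ref{lem:repair}(2) with $t=b$, and finish as in Theorem~\ref{thm:main}. Each lattice has $O(n^d)$ points, so the running time is again $n^{O(d)}$.
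\end{proof}

\section{Lower bounds}\label{sec:lower}

We work on the flat torus $\mathbb T=\R^d/\mathbb Z^d$. In the \emph{Gaussian model}, each entry is present with probability $p$ and then equals $\rho_{ij}+\mathcal N(0,1)$. In the \emph{graph model}, $ij$ is an edge with probability $p\,(1/2-\rho_{ij}/(4\sqrt d))$. Both fall under (A). In both, changing one distance by $\Delta$ changes the law of its entry by at most $Cp\Delta^2$ in Kullback--Leibler divergence. We use the inequalities of Fano and Pinsker~\cite{Tsy}.

\subsection{The cost of locating the points}

\begin{thm}\label{thm:lower}
Let the points be independent and uniform on $\mathbb T$, let $n$ be large, and let $np\ge\log n$. In either model, every estimator $\hat D$ satisfies
\[
\max_{i,j}|\hat D_{ij}-\rho_{ij}|\ge c\sqrt{\frac{\log n}{np}}
\]
with probability at least $1/2$, even if it knows the manifold and the link.
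\end{thm}

\begin{proof}
Let $v=c_1\eps e_1$ for a small constant $c_1$. Draw a uniform configuration $x$, and let $x^{(j)}$ be $x$ with $x_j$ replaced by $x_j+v$. Generate the data from $x^{(J)}$, where $J$ is a uniform index. The configuration $x^{(J)}$ is again uniform.

Now reveal $x$. The divergence of the data under $x^{(j)}$ from the data under $x$ is at most $Cnp|v|^2\le\frac1{10}\log n$. By Fano's inequality, no test finds $J$ with probability greater than $1/10+o(1)$.

With probability $1-o(1)$, for each $j$ there are at least two points $x_l$ within $1/100$ of $x_j-e_1/4$. Moving $x_j$ by $v$ increases its distance to each of them by at least $|v|/2$. So the distance matrices of $x^{(j)}$ and $x^{(j')}$ differ by at least $|v|/2$ in some entry whenever $j\ne j'$. An estimate with error less than $|v|/4$ would therefore identify $J$.
\end{proof}

For large $\Lambda$ this example satisfies (M), and it satisfies (X) with probability $1-o(1)$. So $\eps$ is the minimax rate in Theorem~\ref{thm:eikonal}, and in Theorem~\ref{thm:main} whenever $\log n\le np\le n^{s/d}\log n$.

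\subsection{The cost of a rough manifold}

To see that some smoothness is necessary, we hide a thin obstacle between two of the points. In this theorem the configuration is chosen adversarially, subject to (X).

\begin{thm}\label{thm:tube}
Let $d\ge3$ and $s\ge2$, let $\Lambda$ and then $n$ be large enough, and let $np\ge\log n$. There are two instances of the Gaussian model, both satisfying (M) and (X), such that every estimator has
\[
\max_{i,j}|\hat D_{ij}-\rho_{ij}|\ge c\,(n^2p)^{-s/(2s+d)}
\]
with probability at least $1/3$ on one of them. For $p=1$ and $s<d/2$, this exceeds $\sqrt{\log n/n}$ by a power of $n$.
\end{thm}

\begin{proof}
Put $h=(n^2p)^{-1/(2s+d)}$ and $a=c_2h^s$, where $c_2$ is small. Write $x=(x^1,x^\perp)$. Let $\chi(x)=\chi_1(x^1)\chi_2(x^\perp/h)$ be a smooth bump with values in $[0,1]$. We take it equal to $1$ on $\{|x^1|\le1/32,\ |x^\perp|\le h\}$ and supported in the tube $\{|x^1|\le1/16,\ |x^\perp|\le2h\}$. We compare the flat metric $g_0$ with $g_1=(1+a\chi)^2g_0$. Call their distances $\rho_0$ and $\rho_1$.

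The coefficients of $g_1$ are within $O(c_2)$ of those of $g_0$ in $C^s$. So the curvature is bounded, and the exponential map is close to the flat one in $C^{s-1}$. It follows that the injectivity radius is bounded below and that $\exp_x^{-1}y$ is bounded in $C^{s-1}$ for nearby $x$ and $y$. The gradient of $\rho_1^2$ in $x$ is $-2\exp_x^{-1}y$, and symmetrically in $y$. Hence (M) holds.

Let $x_1=-e_1/8$ and $x_2=e_1/8$, so that $\rho_0(x_1,x_2)=1/4$. Lift a $g_1$-shortest path between them to $\R^d$. If it stays within $h$ of the axis, then it crosses the region where $\chi=1$ and has length at least $1/4+a/16$. Otherwise its Euclidean length is at least $\sqrt{1/16+4h^2}\ge1/4+h^2$. Since $a\le h^2$,
\[
\rho_1(x_1,x_2)-\rho_0(x_1,x_2)\ge a/16 .
\]

For any pair we have $0\le\rho_1-\rho_0\le a\lambda$, where $\lambda$ is the length of the part of the flat geodesic that lies in the tube. Choose $x_3,\dots,x_n$ independently and uniformly. A geodesic between two of these points is $x+tw$, $0\le t\le1$, with $x$ uniform and with $w$ independent and uniform in $[-1/2,1/2]^d$. Given $w$, the mean of $\lambda$ is $O(h^{d-1})$, and always $\lambda\le Ch/|w^\perp|$. Since $d\ge3$, the mean of $1/|w^\perp|$ is finite. Therefore $\E\lambda^2\le Ch^d$.

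A geodesic from $x_1$ or $x_2$ to a uniform point meets the tube only if $|w^\perp|\le16h$. For these pairs $\E\lambda^2\le Ch^{d-1}$. The expected divergence between the two data sets is thus at most
\[
Cpa^2(n^2h^d+nh^{d-1}+1)\le Cc_2^2 ,
\]
where we used $nh\ge1$.

By Markov's inequality, for small $c_2$ some configuration satisfies (X) for both metrics and has divergence at most $1/50$. By Pinsker's inequality the two laws are then within $1/10$ in total variation. An estimate of the $(1,2)$ entry with error less than $a/32$ would tell them apart.
\end{proof}

\section{Conclusion and Future Work}

On a sufficiently smooth closed manifold with well spread points, a noisy and incomplete matrix of geodesic distances can be repaired at the same rate as if the manifold were known. The two elementary repair operations have a precise role in this. Regression handles the pairs on which the distance is smooth, the increase only update handles the diagonal, and shortest paths handle the cut locus.

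We have not found the optimal rate for rough manifolds. For additive noise and $p=1$, Theorems~\ref{thm:eikonal} and~\ref{thm:tube} place the critical smoothness between $d/2$ and $d/2+2$. With only a curvature bound and $d\ge5$, the optimal exponent lies between $2/(d+2)$ and $4/(d+4)$. In this regime the tube in Theorem~\ref{thm:tube} is thinner than the sample spacing. This suggests that a matching algorithm would have to do tomography with the geodesics that cross it.

Our running time is polynomial only for fixed $d$, and our constants are large, so we make no claim that the algorithm is practical. We have also not treated manifolds with boundary, such as the swiss roll. Finally, distances computed from missing \emph{coordinates}, as in~\cite{GS}, have dependent errors and fall outside (A). Extending the charts and virtual points to that setting is a natural next step.

% The label l:dummy (Step 3 of Theorem 2) refers to Lemma 6, the mid-range regression lemma (lem:mid).
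\setcounter{lemma}{5}\refstepcounter{lemma}\label{l:dummy}

\end{document}
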